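\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Range}{Range}
\DeclareMathOperator{\Null}{Null}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title[Exact convergence of pseudoinverse-free methods]{Pseudoinverse-free randomized methods for arbitrary linear systems: Exact convergence at the optimal rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

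\begin{abstract}
The pseudoinverse-free randomized method with momentum of Han and Xie replaces $A^\top$ by an unbiased random matrix. For a general linear system, their theorem brings the residual into a neighborhood of the optimal one, provided that the momentum is close to zero. We extend this theorem to every momentum parameter in $[0,1)$ and show that the iterates themselves can diverge. We then insert one exact product with $A^\top$ after every $K$ randomized steps and prove linear convergence in mean square to the \emph{least-norm least-squares solution}, for every linear system and every sampling in the framework. To contract the mean-square error by a factor $q$ per exact product, it suffices to take $K$ of order $1+\chi(q^{-1}-1)^2+\sqrt\kappa\log q^{-1}$, where $\kappa$ is the condition number of $A^\top A$ and $\chi$ is a relative variance. A matching lower bound holds in the matrix-vector product model. If the system is consistent or has full column rank, the optimal first term is $\chi(q^{-1/2}-1)^2$. Thus inconsistency and rank deficiency together are strictly harder than either one alone.
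\end{abstract}

\maketitle

\section{Introduction}

Randomized iterative methods solve a large linear system
\begin{equation}\label{sys}
Ax=b,\qquad A\in\R^{m\times n},\quad b\in\R^m,
\end{equation}
by many cheap steps, each of which uses a small random part of $A$. The randomized Kaczmarz method \cite{SV} samples rows, coordinate descent samples columns, and the doubly stochastic Gauss--Seidel (DSGS) method \cite{RHRL} samples both. Han and Xie \cite{HX} put these methods into one scheme, the pseudoinverse-free randomized method with momentum (mPFR):
\begin{equation}\label{mpfr}
x^{k+1}=x^k-\alpha M_k(Ax^k-b)+\omega(x^k-x^{k-1}),\qquad x^{-1}=x^0 .
\end{equation}
Here the $M_k$ are independent copies of $M=\|A\|_F^2\,T_1T_2^\top A^\top S_1S_2^\top$, and the four sampling matrices are chosen so that $\E M=A^\top$. Our stepsize is that of \cite{HX} divided by $\|A\|_F^2$.

{\bf The theorem of Han and Xie.} Let $\mu$ and $L$ be the smallest and largest nonzero eigenvalues of $A^\top A$. Put $\beta=\|\E[M^\top A^\top AM]\|$, $r^k=Ax^k-b$ and $r^*=AA^\dagger b-b$. Theorem 4.1 of \cite{HX} applies to all types of linear systems. Under the condition
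\begin{equation}\label{hxcond}
\delta_0:=2\alpha\mu-2\alpha^2\beta-4\omega-4\omega^2-\alpha\omega(L-\mu)>0,
\end{equation}
it gives a factor $q_0\in[1-\delta_0,1)$ such that
\begin{equation}\label{hx}
\E\|r^k-r^*\|^2\le 2q_0^k\|r^0-r^*\|^2+\frac{2\alpha^2\beta}{1-q_0}\|r^*\|^2 .
\end{equation}

This estimate has three limitations. First, $\delta_0\le\mu^2/(2\beta)$, and momentum only decreases $\delta_0$. Second, the last term, called the \emph{horizon}, does not vanish for inconsistent systems. Third, the estimate says nothing about the component of $x^k$ in the null space of $A$. The concluding section of \cite{HX} leaves open which solution the method finds, and asks for an extended method with better convergence. We address all three limitations and determine how fast such a method can be.

\subsection{Our contribution}
Let $\kappa=L/\mu$, and let $\chi$ be the relative variance defined in Section \ref{sec:not}. One can always take $\chi\le\beta/\mu^2$.
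\begin{itemize}
\item[1.] For mPFR itself we obtain a larger parameter range, which admits every $\omega<1$. Throughout the range \eqref{hxcond}, our rate and horizon are at least as good as those in \eqref{hx} (Theorem \ref{thm:mpfr} and Proposition \ref{prop:cmp}). We also show that the mean-square error of the iterates can tend to infinity for every choice of parameters (Proposition \ref{prop:drift}).
\item[2.] Our main result, Theorem \ref{thm:main}, removes the horizon and identifies the limit, with no further assumption on the system or the sampling. For any $q\in(0,1)$, a corrected method with
\[
K=O\big(1+\chi(q^{-1}-1)^2+\sqrt\kappa\log q^{-1}\big)
\]
randomized steps per exact gradient, started at zero, satisfies $\E\|x^j-A^\dagger b\|^2=O(q^j)$.
\item[3.] This value of $K$ is optimal up to an absolute constant when $\kappa\ge16$ and $q\le e^{-16/\sqrt\kappa}$ (Theorem \ref{thm:opt}). We also determine the optimal value for consistent systems and for systems of full column rank. For large $K$, the best factor $q$ is of order $\chi/K$ in these two classes and of order $\sqrt{\chi/K}$ in general.
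\end{itemize}

\subsection{Related work}
For interpolating quadratic problems, the small-momentum analysis of Loizou and Richt\'arik \cite{LR} was improved to acceleration with minibatches by Bollapragada, Chen and Ward \cite{BCW} and by Garg and Derezi\'nski \cite{GD}; see \cite{MMNK} for lower bounds. The framework of \cite{GD} has symmetric positive semidefinite random Hessians and no additive noise. The rate in Theorem \ref{thm:mpfr} is a counterpart of these results for general $M$, and we do not claim mean-square acceleration as a new phenomenon.

The horizon of the Kaczmarz method \cite{Nee} is removed by the extended method of Zouzias and Freris \cite{ZF}. Ma, Needell and Ramdas \cite{MNR} showed that coordinate descent misses the least-norm solution, and extended it in turn. Pseudoinverse-free and momentum versions are given in \cite{DS,ZHSX}. In these methods each recursion samples $A$ from one side. A general $M$ need not annihilate $r^*$ and need not map into $\Range(A^\top)$, so both difficulties occur in the same recursion.

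Our corrected method uses known ingredients: the control variate of SVRG \cite{JZ}, averaging \cite{PJ}, and an accelerated proximal outer loop \cite{LMH} with an extragradient step \cite{MS,KBBGS}. The closest convergence result is that of Kahal\'e \cite{Kah}. For a positive definite Hessian $H\succeq\mu I$ with symmetric unbiased samples $\widehat H$ satisfying $\E\widehat H^2\preceq L'H$, he obtains the factor $9L'/(\mu K)$ per exact gradient. Theorem \ref{thm:special}(i) is an accelerated, nonsymmetric version of this result. Theorem \ref{thm:opt} shows that a factor of order $1/K$ is impossible for general systems and samplings. Bounds on the total cost of finite-sum minimization can be found in \cite{AZ,QQR,LZ,HLOY}. They fix $\log q^{-1}$ only up to a constant factor, and so do not distinguish $q$ from $q^2$.

Our lower bounds use resisting oracles \cite{NY}, Bernoulli masks as in \cite{ACDFSW}, and a binomial count as in \cite{LZ}. That exact products with $A$ alone do not suffice is shown in \cite{DEM,HHT}. To our knowledge, the separation in Theorem \ref{thm:opt} and the area argument that proves it are new.

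\subsection{Organization}
Section \ref{sec:not} fixes the notation. Section \ref{sec:mpfr} treats mPFR. Section \ref{sec:main} presents the corrected method and its optimality. Section \ref{sec:ex} gives examples, and Section \ref{sec:end} concludes. The proofs are collected in the Appendix.

\section{Notation and preliminaries}\label{sec:not}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|x\|_G^2=\langle x,Gx\rangle$, and $\|\xi\|_\E=(\E\|\xi\|^2)^{1/2}$ for a random vector $\xi$. The constants in $O(\cdot)$ and $\asymp$ are absolute from now on. Put
\[
H=A^\top A,\qquad \mathcal R=\Range(A^\top),\qquad P=A^\dagger A,\qquad x^0_*=A^\dagger b+(I-P)x^0 .
\]
Thus $x^0_*$ is the least-squares solution nearest to $x^0$, and $x_*^0=A^\dagger b$ if $x^0=0$.

\begin{assumption}\label{ass}
The nonzero eigenvalues of $H$ lie in $[\mu,L]$, where $\mu>0$. Every randomized step uses an independent copy of a random matrix $M\in\R^{n\times m}$ such that, for some $\nu>0$,
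\[
\E M=A^\top,\qquad \E\|(PM-A^\top)y\|^2\le\nu\|y\|^2\quad\text{for all }y\in\R^m .
\]
\end{assumption}

This assumption is in force throughout, and we set
\[
\kappa=L/\mu,\qquad\chi=\nu/\mu .
\]
Since $\|PMy\|^2\le\|AMy\|^2/\mu$, the hypotheses of \cite[Theorem 4.1]{HX} imply Assumption \ref{ass} with $\nu=\beta/\mu$. No bound on the variance of $(I-P)M$ is required.

\section{The mPFR method for general linear systems}\label{sec:mpfr}

\subsection{Convergence of residuals: Linear rate}

\begin{theorem}\label{thm:mpfr}
Let $0\le\omega<1$ and $0<\alpha\le1/L$. Define $\gamma=1-\omega$ and
\begin{equation}\label{par}
\eta=\frac{(1+\omega)\alpha\nu}{\gamma},\qquad \epsilon=2-\alpha L-\eta,\qquad
\delta=\min\Big\{\frac\gamma2,\ \frac{\epsilon\gamma\alpha\mu}{(1+\omega)\gamma^2+3\omega\alpha\mu}\Big\}.
\end{equation}
If $\epsilon>0$, then for every linear system the residuals of \eqref{mpfr} satisfy
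\[
\|r^k-r^*\|_\E\le(1-\delta)^{k/2}\Big(2+\frac{\gamma^2}{\alpha\mu}\Big)^{1/2}\|r^0-r^*\|+\Big(\frac\eta\epsilon\Big)^{1/2}\|r^*\| .
\]
In particular, $\gamma=\min\{\kappa^{-1/2},(4\chi)^{-1}\}$ and $\alpha=\gamma^2/\mu$ give $\delta\ge\gamma/10$.
\end{theorem}

The tuned rate satisfies $1/\delta=O(\sqrt\kappa+\chi)$, whereas $1/\delta_0\ge2\beta/\mu^2\ge2\kappa^2$. The constant in front of the decaying term can be larger than in \eqref{hx}. The range, the rate and the horizon compare as follows.

\begin{proposition}\label{prop:cmp}
Let $\mu,L$ be the extreme nonzero eigenvalues of $H$ and let $\nu=\beta/\mu$. If $\alpha>0$ and $\omega\ge0$ satisfy \eqref{hxcond}, then Theorem \ref{thm:mpfr} applies, and
\[
1-\delta\le q_0,\qquad \frac\eta\epsilon\le\frac{2\alpha^2\beta}{1-q_0}.
\]
\end{proposition}

\subsection{Drift in the null space}

Control of the residuals does not give control of the iterates. In DSGS one has $M=\|A\|_F^2\,e_je_i^\top/a_{ij}$ with probability $a_{ij}^2/\|A\|_F^2$, where $e_i,e_j$ are coordinate vectors.

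\begin{proposition}\label{prop:drift}
If $\E\|M\|^2<\infty$, then for all $\alpha>0$ and $0\le\omega<1$ the iterates of \eqref{mpfr} satisfy
\[
\E\|x^k-x_*^0\|^2\ge\alpha^2\sum_{i<k}\E\|(I-P)M_ir^i\|^2 .
\]
For DSGS on a matrix without zero entries and $k\ge1$, the right-hand side is at least
\[
\alpha^2(n-\rank A)\|A\|_F^2\big(\|r^0\|^2+(k-1)\|r^*\|^2\big).
\]
\end{proposition}

So mPFR can miss $x_*^0$ on a rank-deficient system, and it can diverge in mean square if the system is also inconsistent.

\section{The corrected method}\label{sec:main}

Fix $\lambda>0$, and set $\mu_\lambda=\mu+\lambda$ and
\begin{equation}\label{inpar}
\begin{gathered}
\gamma=\min\Big\{\sqrt{\frac{\mu_\lambda}{L+\lambda}},\ \frac{\mu_\lambda}{8\nu}\Big\},\qquad\omega=1-\gamma,\qquad\alpha=\frac{\gamma^2}{\mu_\lambda},\\
N=\Big\lceil\frac{10^5\nu}\lambda+\frac{20}\gamma\Big(4+\log\frac{\mu_\lambda}\lambda\Big)\Big\rceil,\qquad K=2N .
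\end{gathered}
\end{equation}
Given $z,y\in\R^n$ and the gradient $g=A^\top(Az-b)$, an \emph{epoch} starts from $u^{-1}=u^0=z$ and performs the $K$ steps
\begin{equation}\label{inner}
u^{k+1}=u^k-\alpha\big[M_kA(u^k-z)+g+\lambda(u^k-y)\big]+\omega(u^k-u^{k-1}).
\end{equation}
Its output is $\mathcal I_\lambda(z,y)=N^{-1}\sum_{k=N}^{2N-1}u^k$, an approximate minimizer of $\|Au-b\|^2+\lambda\|u-y\|^2$. A step of \eqref{inner} costs one step of \eqref{mpfr} and $O(n)$ further operations.

\begin{algorithm}[htbp]
\caption{The corrected pseudoinverse-free randomized method (cPFR)}\label{alg}
\raggedright
\textbf{Input:} $x^0\in\R^n$ and a target factor $q\in(0,1)$.

Set $\lambda=4\mu/(q^{-1}-q)^2$, $y^0=z^0=x^0$ and $g^0=A^\top(Ax^0-b)$. For $j=0,1,\dots$:
\begin{enumerate}
\item[1:] Run one epoch with fresh samples: $z^{j+1}=\mathcal I_\lambda(z^j,y^j)$.
\item[2:] Compute the exact gradient $g^{j+1}=A^\top(Az^{j+1}-b)$.
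\item[3:] Set $x^{j+1}=y^j-g^{j+1}/\lambda$ and $y^{j+1}=x^{j+1}+q^2(x^{j+1}-x^j)$.
\end{enumerate}
\textbf{Output:} The last computed $x^j$.
\end{algorithm}

Each exact gradient in Algorithm \ref{alg} is used twice. In the next epoch it removes the noise caused by $r^*$. In Step 3 it replaces $z^{j+1}$ by a point of $x^0+\mathcal R$, which removes the drift.

\subsection{Convergence of iterates: Linear rate}
For $0<q<1$ define
\[
\Phi(q)=\chi(q^{-1}-1)^2+\sqrt\kappa\log q^{-1},\qquad
\Psi(q)=\chi(q^{-1/2}-1)^2+\sqrt\kappa\log q^{-1}.
\]

\begin{theorem}\label{thm:main}
Let \eqref{sys} be any linear system, and let $x^0\in\R^n$ and $0<q<1$. Then Algorithm \ref{alg} has $K=O(1+\Phi(q))$, and
\[
\E\|x^j-x^0_*\|^2\le\frac{81}{\mu}\,q^{\,j-3}\,\|r^0-r^*\|^2,\qquad j\ge0 .
\]
\end{theorem}

\subsection{Convergence analysis: Special cases}
Shorter epochs suffice if only one of the two difficulties is present. For $q\ge1/4$ we have $\Phi(q)\le9\Psi(q)$, so only small $q$ needs attention.

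\begin{theorem}\label{thm:special}
Let $0<q\le1/4$ and $\lambda=q\mu$. Then $K=O(\Psi(q))$, and the following hold.
\begin{itemize}
\item[(i)] For any linear system, the sequence $z^0=x^0$, $z^{j+1}=\mathcal I_\lambda(z^j,z^j)$ satisfies
\[
\E\|Az^j-b-r^*\|^2\le q^j\|r^0-r^*\|^2 .
\]
If $A$ has full column rank, then $\E\|z^j-A^\dagger b\|^2\le q^j\|r^0-r^*\|^2/\mu$.
\item[(ii)] Suppose that the system is consistent. Run Algorithm \ref{alg} with this $\lambda$, with $y^{j+1}=x^{j+1}$, and with $M_k(Au^k-b)$ in place of $M_kA(u^k-z)+g$ in \eqref{inner}. Then
\[
\E\|x^j-x_*^0\|^2\le q^{j-1}\|r^0\|^2/\mu .
\]
\end{itemize}
\end{theorem}

\subsection{Optimality}
A \emph{$(J,K)$-method} is a deterministic procedure that is given $b,\mu,L,\nu$ and the dimensions. It may ask, adaptively and in any order, for
\begin{itemize}
\item at most $J$ exact products $A^\top y$;
\item at most $JK$ sampled products $M_ky$, each with a fresh sample;
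\item any number of products $Ax$, subject to a bound that does not depend on the data or the dimensions.
\end{itemize}
It then returns a vector $\hat x$. Its other computations are unrestricted; in particular, no linear span condition is imposed.

Fix $\mu,L,\nu$ and a class of triples $(A,b,M)$, of arbitrary dimensions, that satisfy Assumption \ref{ass}. Let $K_*(q)$ be the least integer $K\ge1$ with the following property: there is a constant $C$ such that, for every $J\ge1$, some $(J,K)$-method achieves
\[
\E\|\hat x-A^\dagger b\|^2\le Cq^J\|b\|^2
\]
on the whole class.

\begin{theorem}\label{thm:opt}
Let $\kappa\ge16$, $\chi>0$ and $0<q\le e^{-16/\sqrt\kappa}$. Then
\[
K_*(q)\asymp
\begin{cases}
\Phi(q)&\text{for the class of all systems,}\\
\Psi(q)&\text{for the class of systems of full column rank,}\\
\Psi(q)&\text{for the class of consistent systems.}
\end{cases}
\]
The same holds if $M$ is required to have the product form of \cite{HX}.
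\end{theorem}

Some restriction on $q$ is necessary, because the Chebyshev iteration attains $q=e^{-4/\sqrt\kappa}$ without any samples. The theorem also shows that the exact products cannot be dropped. A method that converged linearly without them, uniformly on one of the three classes, would make $K_*(q)$ grow at most logarithmically as $q\to0$. For systems that are both consistent and of full column rank, Theorem \ref{thm:mpfr} shows that no exact product is needed.

\section{Special cases}\label{sec:ex}

Suppose that an exact gradient costs as much as $W\ge1$ randomized steps, and choose $q^{-1}-1=\min\{1,\sqrt{W/\chi}\}$. An epoch then costs $O(W+\sqrt\kappa\log q^{-1})$ steps. By Theorem \ref{thm:main}, for $\mathrm{tol}\le1/2$ we reach $\E\|x^j-x_*^0\|^2\le\mathrm{tol}\cdot\|r^0-r^*\|^2/\mu$ at the total cost
\begin{equation}\label{cost}
O\big((W+\sqrt{W\chi}+\sqrt\kappa)\log(1/\mathrm{tol})\big).
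\end{equation}
For row sampling this order is known from accelerated variance reduction \cite{AZ,QQR}. The following examples sample from both sides. We write $\varrho=\rank A$ and $\kappa_F=\|A\|_F/\sqrt\mu$.

\subsection{Doubly stochastic Gauss--Seidel}
Here $\E\|PMy\|^2=\|A\|_F^2\sum_{a_{ij}\ne0}P_{jj}y_i^2$, so we may take $\chi=\varrho\kappa_F^2$. For a matrix without zero entries, $\beta=\|A\|_F^4$. Thus \eqref{hx} describes an approach to the horizon on a time scale of at least $\kappa_F^4$, which Theorem \ref{thm:mpfr} reduces to order $\varrho\kappa_F^2\le\kappa_F^4$. A step costs $O(n)$ operations and an exact gradient costs $O(mn)$. By \eqref{cost} with $W=m$, cPFR approximates $A^\dagger b$ itself at the cost of
\[
O\big((m+\kappa_F\sqrt{m\varrho})\log(1/\mathrm{tol})\big)
\]
steps. This includes the systems on which mPFR diverges by Proposition \ref{prop:drift}.

\subsection{Two-sided Gaussian sampling}
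Let $S\in\R^{m\times p}$ and $T\in\R^{n\times s}$ be independent standard Gaussian matrices, and let $M=TT^\top A^\top SS^\top/(ps)$. By \cite[Lemma 2.1]{HX},
\[
\E[SS^\top AA^\top SS^\top]=(p^2+p)AA^\top+p\|A\|_F^2I .
\]
Using this identity for $(T,P)$ and then for $(S,A)$, we see that all our results apply with
\[
\nu=\Big(1+\frac{\varrho+1}s\Big)\Big(L+\frac{L+\|A\|_F^2}p\Big)-L .
\]

\section{Concluding remarks}\label{sec:end}

One exact gradient per epoch turns every sampling of the pseudoinverse-free framework into a linearly convergent method for the least-norm least-squares solution. We have determined the necessary epoch length up to an absolute constant.

The method needs the bounds $\mu,L,\nu$. The constants in \eqref{inpar} are conservative, and we make no claim about practical running times. The lower bounds concern the worst case over distributions and dimensions, and methods whose only randomness comes from the samples. A particular sampling may allow a faster method. It remains to find an adaptive choice of the parameters that keeps the optimal rate.

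\section{Appendix. Proof of the main results}

All upper bounds rest on an energy estimate for the recursion
\begin{equation}\label{rec}
e^{k+1}=e^k-\alpha Ge^k+\omega(e^k-e^{k-1})-\alpha\zeta^k,
\end{equation}
in which $\zeta^k$ has mean zero given the past.

\begin{lemma}\label{lem:energy}
Let $G$ be symmetric with $\mu I\preceq G\preceq LI$, and let $\alpha,\omega,\gamma,\epsilon,\delta$ be as in Theorem \ref{thm:mpfr}. Suppose that $\E\|\zeta^k\|^2\le\nu\E\|e^k\|_G^2+\tau$. Put $p^k=e^k-\omega e^{k-1}$ and
\[
V_k=\|p^k\|^2+\omega\|e^k-e^{k-1}\|^2+2\alpha\omega\langle Ge^k,e^{k-1}\rangle .
\]
Then $V_k\ge\max\{\|p^k\|^2,\alpha\|e^k\|_G^2\}$, and
\[
\E V_{k+1}\le\E V_k-\max\big\{\delta\,\E V_k,\ \epsilon\gamma\alpha\,\E\|e^k\|_G^2\big\}+2\alpha^2\tau .
\]
\end{lemma}

\begin{proof}
Diagonalize $G$. Consider one coordinate, in which $\alpha G$ has the eigenvalue $a\in[\alpha\mu,\alpha L]\subset(0,1]$. Write $e,e_-$ for two successive values, $v=e-e_-$ and $p=e-\omega e_-$. The contribution to $V_k$ is
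\[
V=p^2+\omega\big((1-a)v^2+ae^2+ae_-^2\big)
=(\gamma^2+2a\omega)e^2+2\omega(\gamma-a)ev+\omega(1+\omega)v^2 .
\]
The first form gives $V\ge p^2$. Since $e^2\le(1+\omega)(p^2+\omega e_-^2)$, it also gives
\[
V\ge a\big((1+\omega)^{-1}+\omega\big)e^2\ge ae^2.
\]
The second form and $2(\gamma-a)ev\le(\gamma^2+a)e^2+v^2$ give
\begin{equation}\label{Vup}
V\le\big((1+\omega)\gamma^2+3a\omega\big)e^2+2\omega(1+\omega)v^2 .
\end{equation}

A noiseless step sends $p$ to $p-ae$ and $v$ to $\omega v-ae$. It changes $p^2$, $v^2$ and $ee_-$, respectively, by
\[
(a^2-2a\gamma)e^2-2a\omega ev,\qquad a^2e^2-2a\omega ev-(1-\omega^2)v^2,\qquad -ae^2+(1+\omega)ev .
\]
Adding these with the weights $1,\omega,2a\omega$, we see that $V$ decreases by exactly
\[
\gamma\big[a(2-a)e^2+\omega(1+\omega)v^2\big].
\]
The noise adds $(1+\omega)\alpha^2\E\|\zeta^k\|^2\le\gamma\eta\alpha\E\|e^k\|_G^2+2\alpha^2\tau$ to $\E V_{k+1}$. Hence
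\[
\E V_{k+1}\le\E V_k-\gamma\,\E\sum\big[\epsilon ae^2+\omega(1+\omega)v^2\big]+2\alpha^2\tau,
\]
where the sum is over the coordinates. The claim follows from \eqref{Vup}, because the ratio $a/((1+\omega)\gamma^2+3a\omega)$ increases with $a$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:mpfr} and Propositions \ref{prop:cmp} and \ref{prop:drift}}

\begin{proof}[Proof of Theorem \ref{thm:mpfr}]
The vectors $e^k=P(x^k-x_*^0)$ satisfy $Ae^k=r^k-r^*$ and
\[
e^{k+1}=e^k-\alpha PM_kAe^k+\omega(e^k-e^{k-1})-\alpha PM_kr^* .
\]
Without the last term, this is \eqref{rec} on $\mathcal R$ with $G=H$ and $\zeta^k=(PM_k-A^\top)Ae^k$, so Lemma \ref{lem:energy} applies with $\tau=0$.

Write $e^k=\phi^k+\sum_{i<k}\phi_i^k$. Here all terms solve the homogeneous recursion, with the initial values $\phi^{-1}=\phi^0=e^0$ and $\phi_i^i=0$, $\phi_i^{i+1}=-\alpha PM_ir^*$. For the first term the lemma gives
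\[
\alpha\E\|A\phi^k\|^2\le(1-\delta)^k\big(\gamma^2\|e^0\|^2+2\alpha\|Ae^0\|^2\big)
\le\alpha(1-\delta)^k\Big(2+\frac{\gamma^2}{\alpha\mu}\Big)\|Ae^0\|^2 .
\]
The vector $PM_ir^*$ has mean $A^\top r^*=0$ and is independent of the later samples. Hence the vectors $A\phi_i^k$, $i<k$, are orthogonal in mean square. Moreover, $\phi_i^k$ has the law of $\phi_0^{k-i}$. Summing the inequality of the lemma along $\phi_0$ gives
\[
\E\Big\|\sum_{i<k}A\phi_i^k\Big\|^2=\sum_{l=1}^k\E\|A\phi_0^l\|^2
\le\frac{(1+\omega)\alpha^2\nu\|r^*\|^2}{\epsilon\gamma\alpha}=\frac\eta\epsilon\|r^*\|^2 .
\]
The triangle inequality proves the estimate. For the stated tuning, $\alpha L\le1$ and $\eta\le2\gamma\chi\le1/2$. Thus $\epsilon\ge1/2$ and $\delta\ge\gamma/(2+8\omega)\ge\gamma/10$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:cmp}]
Put $a=\alpha\mu$ and $t=\alpha\beta/\mu$. Jensen's inequality gives $\beta\ge L^2$, so $a\le\alpha L\le t$. From $0<\delta_0\le2a(1-t)-4\omega$ we get $t<1$, and then
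\[
\delta_0\le2a(1-t-2\omega),\qquad\delta_0\le\tfrac12-4\omega .
\]
In particular $t<1-2\omega$ and $\omega<1/8$. Therefore $\eta\le t/(1-2\omega)\le t+2\omega$ and $\epsilon\ge2(1-t-\omega)>0$. It follows that
\[
\frac\eta\epsilon\le\frac t{1-t-2\omega}\le\frac{2at}{\delta_0}\le\frac{2\alpha^2\beta}{1-q_0}.
\]
For the rate, $\gamma/2\ge\delta_0$. The second entry of the minimum in \eqref{par} is at least
\[
\frac{\epsilon a}{1+4\omega}\ge\frac{\delta_0+2\omega}{1+4\omega}\ge\delta_0 .
\]
Hence $1-\delta\le1-\delta_0\le q_0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:drift}]
With $Q=I-P$, the recursion \eqref{mpfr} gives
\[
Q(x^k-x_*^0)=-\alpha\sum_{i<k}(1+\omega+\dots+\omega^{k-i-1})\,QM_ir^i .
\]
Since $QA^\top=0$, the vectors $QM_ir^i$ are martingale differences. This proves the first claim. For DSGS,
\[
\E\|QMy\|^2=\|A\|_F^2\sum_{i,j}Q_{jj}y_i^2=(n-\rank A)\|A\|_F^2\|y\|^2,
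\]
and $\|r^i\|\ge\|r^*\|$ for all $i$.
\end{proof}

\subsection{Proof of Theorems \ref{thm:main} and \ref{thm:special}}

Translate the variables so that $x^0_*=0$. Then $x^0\in\mathcal R$, $Ax^0=r^0-r^*$, and the gradient at $z$ is $Hz$. On $\mathcal R$ define
\[
G=H+\lambda I,\qquad S=\lambda G^{-1},\qquad\text{so that}\quad0\prec S\preceq s_0I,\quad s_0:=\lambda/\mu_\lambda .
\]
We begin with one epoch.

\begin{lemma}\label{lem:epoch}
Fix $z,y$, let $z^+=\mathcal I_\lambda(z,y)$, and put
\[
d=S^{-1}Pz-Py,\qquad\xi=S^{-1}Pz^+-Py .
\]
Then $\|\xi\|_\E\le\|d\|_S/50$. For the modified epoch of Theorem \ref{thm:special}(ii),
\[
\|\xi\|_\E\le\sqrt{s_0}\,\max\{\|d\|_S,\|Py\|\}/50 .
\]
Moreover, $K=O(1+\nu/\lambda+\sqrt\kappa\,\ell)$, where $\sinh\ell=\sqrt{\mu/\lambda}$.
\end{lemma}

\begin{proof}
The vectors $e^k=Pu^k-SPy$ satisfy \eqref{rec} with $e^{-1}=e^0=Sd$ and
\[
\zeta^k=(PM_k-A^\top)A(e^k-e^0).
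\]
In the modified epoch, $e^k-e^0$ is replaced by $e^k+SPy$. Put $R_0=\|e^0\|_G^2=\lambda\|d\|_S^2$. In both cases
\[
\E\|\zeta^k\|^2\le2\nu\big(\E\|e^k\|_G^2+R_1\big),
\]
with $R_1=R_0$ in the first case and $R_1=\lambda s_0\|Py\|^2$ in the second.

Apply Lemma \ref{lem:energy} with $(\mu_\lambda,L+\lambda,2\nu)$ in place of $(\mu,L,\nu)$ and with $\tau=2\nu R_1$. By \eqref{inpar}, $\epsilon\ge1/2$, $\delta\ge\gamma/10$ and $V_0\le3\alpha R_0$. So for $k\ge N$,
\[
\E V_k\le\alpha U,\qquad U:=3\exp(-\gamma N/10)R_0+40\gamma\nu R_1/\mu_\lambda .
\]
Summing $p^{k+1}=p^k-\alpha Ge^k-\alpha\zeta^k$ over $N\le k<2N$ gives
\[
\lambda\xi=\frac1N\sum_kGe^k=\frac{p^N-p^{2N}}{\alpha N}-\frac1N\sum_k\zeta^k .
\]
The $\zeta^k$ are orthogonal in mean square, $\gamma N\ge80$, and $\nu\le\mu_\lambda/(8\gamma)$. Hence
\[
\lambda^2\E\|\xi\|^2\le\frac{8U}{\alpha N^2}+\frac{4\nu(U+R_1)}N\le\frac{3\mu_\lambda}{5\gamma N}U+\frac{4\nu R_1}N .
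\]
Now use $\exp(-\gamma N/10)\le\exp(-8)s_0^2$ and $N\ge10^5\nu/\lambda$ to obtain
\[
\lambda^2\E\|\xi\|^2\le10^{-5}\lambda s_0R_0+\frac{28\nu}NR_1\le\frac\lambda{2500}\max\{s_0R_0,R_1\}.
\]
This proves both error bounds.

Finally, $\mu_\lambda/\lambda=\cosh^2\ell$, and
\[
\frac1\gamma\le\frac{8\nu}{\lambda\cosh^2\ell}+\sqrt\kappa\tanh\ell+\frac1{\cosh\ell},\qquad
4+2\log\cosh\ell\le\min\{4+2\ell,\ 4\cosh\ell\}.
\]
Thus $\gamma^{-1}(4+\log(\mu_\lambda/\lambda))\le32\nu/\lambda+6\sqrt\kappa\,\ell+4$, which bounds $K$.
\end{proof}

If $y=z$, then $d=Hz/\lambda$, and therefore
\begin{equation}\label{d0}
\|d\|_S^2\le\|Az\|^2/\lambda .
\end{equation}
The next lemma controls how the errors $\xi$ propagate through the outer loop.

\begin{lemma}\label{lem:outer}
Let $0<\rho<1$, $0<s\le4\rho^4/(1+\rho^4)^2$, $h=1-s$ and $\pi(t)=t^2-s(1+\rho^4)t+s\rho^4$. Let $(c_k)$ and $(f_k)$ solve the recurrence with characteristic polynomial $\pi$, with $c_{-1}=0$ and $c_0=f_{-1}=f_0=1$. Then $f_k-f_{k-1}=-hc_{k-1}$ for $k\ge0$, and
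\[
\max_{|t|=\rho}\frac{h|t-1|}{|\pi(t)|}\le\frac{13}{2\rho^2},\qquad
\sum_{k\ge0}h^2c_k^2\rho^{-2k}\le10,\qquad |f_k|\le2\rho^k .
\]
\end{lemma}

\begin{proof}
The identity holds for $k=0,1$, and hence for all $k$. The discriminant of $\pi$ is nonpositive, so its roots are $w,\bar w$ with $\im w\ge0$. We have $|w|=\rho^2\sqrt s$ and $|1-w|^2=\pi(1)=h$. Put $\Delta=1-\rho\sqrt s\ge h/2$. Since $0\le1-\operatorname{Re}w\le1-s\rho^2\le2\Delta$,
\begin{equation}\label{hbound}
h\le4\Delta^2+(\im w)^2 .
\end{equation}
For $|t|=\rho$ and $\im t\ge0$ it follows that
\[
|t-w|\ge\rho\Delta\ge\rho h/2,\qquad|t-\bar w|\ge\max\{\rho\Delta,\im w\}\ge\rho\sqrt{h/5}.
\]
Together with $|t-1|\le|t-\bar w|+\sqrt h$, these give
\[
\frac{h|t-1|}{|\pi(t)|}\le\frac2\rho\Big(1+\frac{\sqrt5}\rho\Big)\le\frac{13}{2\rho^2}.
\]
The lower half of the circle follows by conjugation.

On the whole circle, $h^2|\pi(t)|^{-2}\le5h\rho^{-2}(|t-w|^{-2}+|t-\bar w|^{-2})$. Each term in parentheses has mean value $(\rho^2-|w|^2)^{-1}\le(\rho^2h)^{-1}$. Since $1/\pi(t)=\sum_{k\ge0}c_kt^{-k-2}$, Parseval's identity proves the second bound.

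For the third bound, use
\[
f_k=w^k+\bar w(1-w)c_{k-1},\qquad|c_{k-1}|\le k|w|^{k-1},\qquad|c_{k-1}|\im w\le|w|^k .
\]
By \eqref{hbound}, $|1-w|\le2\Delta+\im w$. Hence
\[
|f_k|\le2|w|^k(1+k\Delta)=2\rho^k(1-\Delta)^k(1+k\Delta)\le2\rho^k.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Here $\ell=\log q^{-1}$ and $\nu/\lambda\le\chi(q^{-1}-1)^2$, so Lemma \ref{lem:epoch} gives the bound on $K$. Put $\rho=\sqrt q$. Then $s_0=4\rho^4/(1+\rho^4)^2$, so $\sqrt{s_0}\le2\rho^2$ and Lemma \ref{lem:outer} applies to every eigenvalue $s$ of $S$.

By Step 3, $x^j,y^j\in\mathcal R$. Let $d^j,\xi^j$ be the vectors of Lemma \ref{lem:epoch} for epoch $j$. Set $x^{-1}=x^0$ and $v^j=x^j-x^{j-1}$. Since $Pz^{j+1}=S(y^j+\xi^j)$ and $HS=\lambda(I-S)$,
\begin{equation}\label{outer}
x^{j+1}=Sy^j-(I-S)\xi^j,\qquad d^{j+1}=\xi^j+y^j-y^{j+1}.
\end{equation}
Also $y^j=x^j+\rho^4v^j$. In the coordinate of an eigenvector of $S$ with eigenvalue $s$, we obtain
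\begin{equation}\label{conv}
\begin{aligned}
x^j&=f_jx^0-h\sum_{i<j}c_{j-1-i}\,\xi^i,\\
v^j&=-hc_{j-1}x^0-h\sum_{i<j}(c_{j-1-i}-c_{j-2-i})\,\xi^i .
\end{aligned}
\end{equation}

Fix $J$ and define $\tn u^2=\sum_{j=0}^J\rho^{-2j}\E\|u^j\|^2$. These norms are finite for our sequences, by induction with Lemma \ref{lem:epoch}. The second convolution in \eqref{conv} has the transfer function $-h(t-1)/\pi(t)$. Apply Parseval's identity on $|t|=\rho$ to each coordinate and each realization, with $\xi^j$ replaced by zero for $j>J$. Lemma \ref{lem:outer} then gives
\[
\tn v\le\frac{\sqrt{10}}\rho\|x^0\|+\frac{13}{2\rho^2}\tn\xi .
\]
For $j\ge1$ we have $d^j=\xi^{j-1}-(1+\rho^4)v^j+\rho^4v^{j-1}$. A delay by one index multiplies $\tn\cdot$ by at most $1/\rho$. Applying Lemma \ref{lem:epoch} conditionally in each epoch, we find
\[
50\tn\xi\le\|d^0\|_S+2\rho^2\big(\rho^{-1}\tn\xi+3\tn v\big)\le\|d^0\|_S+19\rho\|x^0\|+41\tn\xi .
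\]
Thus $\tn\xi\le(\|d^0\|_S+19\rho\|x^0\|)/9$.

The first line of \eqref{conv}, the Cauchy--Schwarz inequality and Lemma \ref{lem:outer} now yield
\[
\rho^{-J}\|x^J\|_\E\le2\|x^0\|+\frac{\sqrt{10}}\rho\tn\xi\le8.7\|x^0\|+\frac{0.4}\rho\|d^0\|_S .
\]
Let $D=\|r^0-r^*\|/\sqrt\mu$. Then $\|x^0\|\le D$. Since $\lambda\ge4q^2\mu$, \eqref{d0} gives $\|d^0\|_S\le D/(2\rho^2)$. Therefore $\|x^J\|_\E\le9\rho^{J-3}D$, as claimed.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:special}]
Now $\nu/\lambda=\chi/q\le4\chi(q^{-1/2}-1)^2$ and $\ell=O(\log q^{-1})$, so $K=O(\Psi(q))$. Also $s_0\le q$. Put $\rho=\sqrt q\le1/2$.

(i) For one epoch, $Pz^+=S(Pz+\xi)$. We have $\|ASPz\|\le s_0\|Az\|$ and $\|AS\xi\|^2\le\lambda s_0\|\xi\|^2$. Lemma \ref{lem:epoch} and \eqref{d0} give
\[
\|Az^+\|_\E\le(\rho^2+\rho/50)\|Az\|\le\rho\|Az\|.
\]
Iterating proves the first claim. The second follows from $\mu\|z\|^2\le\|Az\|^2$.

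(ii) The identities \eqref{outer} hold with $y^j=x^j$. Put $D=\|r^0\|/\sqrt\mu$. We show by induction that
\[
\|x^j\|_\E\le\rho^{j-1}D,\qquad\|\xi^j\|_\E\le\rho^jD/2 .
\]
For $j=0$, use $\|x^0\|\le D$, $\rho\|d^0\|_S\le D$ and Lemma \ref{lem:epoch}. If the bounds hold for $j$, then \eqref{outer} gives
\[
\|x^{j+1}\|_\E\le(\rho+\tfrac12)\rho^jD\le\rho^jD,\qquad\|d^{j+1}\|_\E\le2\rho^{j-1}D .
\]
By Lemma \ref{lem:epoch}, $50\|\xi^{j+1}\|_\E\le\rho^2\|d^{j+1}\|_\E+\rho\|x^{j+1}\|_\E\le3\rho^{j+1}D$. This completes the induction.
\end{proof}

\subsection{Proof of Theorem \ref{thm:opt}}

Multiplying $A$ and $M$ by a scalar shows that $K_*(q)$ depends on $\mu,L,\nu$ only through $\kappa$ and $\chi$. We may therefore normalize $\mu$ as we wish. We say that $K$ \emph{attains} $q$ if it has the property that defines $K_*(q)$. In both constructions below, the dimension $d$ is taken large enough for the required orthogonal vectors to exist. This is possible because the number of queries is bounded independently of $d$.

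\begin{lemma}\label{lem:one}
Let $\kappa\ge16$ and $q\le e^{-16/\sqrt\kappa}$. If $K\ge1$ attains $q$ on the systems of full column rank, or on the consistent systems, then
\[
K\ge\tfrac1{11}\sqrt\kappa\log q^{-1}\qquad\text{and}\qquad K\ge\tfrac19\chi(q^{-1/2}-1)^2 .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: The instances.} Take $0<p\le1$ and $t>0$ with
\begin{equation}\label{adm}
t\ge t_0:=\frac2{\sqrt\kappa-1},\qquad t^2\ge\frac{1-p}{p\chi}.
\end{equation}
Put $\theta=1/(1+t)$. Let $w_0,\dots,w_D\in\R^d$ be orthonormal, with $b=w_0$ fixed in advance. We use one of two settings.
\begin{itemize}
\item[(a)] $A_0$ is the inclusion of $w_0^\perp$ into $\R^d$, and $f_i=w_i$ for $1\le i\le D$.
\item[(b)] $A_0=[I\ \ 0]\in\R^{d\times2d}$, $f_i=(w_i,0)$ for $0\le i<D$, and $f_D=(0,w_D)$.
\end{itemize}
With a Bernoulli variable $B$ of mean $p$, define
\[
E_i=\theta\sum_{l=1}^iw_{l-1}f_l^\top,\qquad A=A_0+E_D,\qquad M=(A_0+BE_D/p)^\top .
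\]
Since $\|E_D\|=\theta$, the singular values of $A$ lie in $[1-\theta,1+\theta]$. The matrix has full column rank in (a) and full row rank in (b). The variance is at most $\theta^2(1-p)/p$. By \eqref{adm}, Assumption \ref{ass} holds with $\mu=(1-\theta)^2$ and the given $\kappa,\chi$.

Put $\Sigma=\sum_{i=0}^D\theta^{2i}$. In (a), $\Null(A^\top)$ is spanned by $\phi=\sum_{i=0}^D(-\theta)^iw_i$. Moreover $AA^\dagger b=b-\phi/\Sigma$ and $A^\top w_D=f_D$. In (b), $Af_0=b$, and $\Null(A)$ is spanned by $\psi=\sum_{i=0}^D(-\theta)^{D-i}f_i$ and the vectors $(0,u)$ with $u\perp w_D$. So $A^\dagger b=f_0-(-\theta)^D\psi/\Sigma$. In both settings,
\begin{equation}\label{tail}
|\langle f_D,A^\dagger b\rangle|=\theta^D/\Sigma\ge(1-\theta^2)\theta^D .
\end{equation}

\emph{Step 2: Choice of the vectors.} Fix a $(J,K)$-method. Call a query \emph{informative} if it is an exact product with $A^\top$ or a sampled product with $B=1$. An \emph{$i$-run} is a run up to the submission of the $i$th informative query, or up to the output if that comes first.

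Given $w_0,\dots,w_{i-1}$, consider the $i$-runs with $E_{i-1}$ in place of $E_D$, for all $2^{JK}$ Bernoulli patterns. Choose a unit vector $w_i$ orthogonal to $w_0,\dots,w_{i-1}$ and to every $\R^d$-block of every vector submitted or returned in these runs.

We claim that the $i$-runs are unchanged when $E_{i-1}$ is replaced by $E_i$. The added term $\theta w_{i-1}f_i^\top$ annihilates all queries to $A$, by the choice of $w_i$. Its transpose annihilates the first $i-1$ informative queries, because by induction on $i$ these are orthogonal to $w_{i-1}$. The other answers involve only $A_0$. This proves the claim. For $i=D$, it shows that $\hat x\perp f_D$ whenever fewer than $D$ informative queries are made.

\emph{Step 3: The bound.} Let $X$ be binomial with parameters $JK$ and $p$. Choose $l\in\{0,\dots,JK\}$ to maximize $\mathbb P(X=l)\theta^{2l}$, and take $D=J+l+1$. By \eqref{tail},
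\[
\E\|\hat x-A^\dagger b\|^2\ge(1-\theta^2)^2\theta^{2D}\,\mathbb P(X=l)
\ge\frac{\theta^2(1-\theta^2)^2}{JK+1}\Big[\theta^2(1-p+p\theta^2)^K\Big]^J .
\]
Letting $J\to\infty$ gives $q\ge\theta^2(1-p+p\theta^2)^K$.

Note that $t_0\le8/(3\sqrt\kappa)$. The choice $p=1$, $t=t_0$ gives $\log q^{-1}\le2(K+1)t_0\le11K/\sqrt\kappa$.

Next take $p=1/(K+1)$ and $t=\max\{t_0,\sqrt{K/\chi}\}$. For $0\le x\le1$ we have $(1-px)^K\ge e^{-x}$ and $e^x\le1+2x$. Hence $q^{-1/2}\le\theta^{-1}e^{1-\theta}\le1+3t$. On the other hand, $q^{-1/2}-1>8/\sqrt\kappa\ge3t_0$. So $t=\sqrt{K/\chi}$, and the second bound follows.
\end{proof}

For a general system a method has to locate two vectors: the optimal residual and the dual vector $(AA^\top)^\dagger b$. The next proof follows the area that they span modulo the exact queries. One query can shrink this area only by a factor of order $\theta$. One of the two sides therefore shrinks by at best a factor of order $\sqrt\theta$ per query.

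\begin{lemma}\label{lem:two}
Let $\kappa\ge16$ and $q<1/80$. If $K\ge1$ attains $q$ on the class of all systems, then $K\ge\chi/(320q)^2$.
\end{lemma}

\begin{proof}
Put $\theta=\min\{\frac14,\frac1{16}\sqrt{\chi/K}\}$. Fix a $(J,K)$-method. We may assume that it makes exactly $J$ exact queries to $A^\top$.

\emph{Step 1: The adversary.} Define $A_0:(\R^d)^3\to\R\times(\R^d)^2$ and $b$ by
\[
A_0(v_1,v_2,v_3)=(0,v_1,2v_2),\qquad b=(1,u_0,0),\qquad\|u_0\|=1 .
\]
Answer all sampled queries with $A_0^\top$. Answer queries to $A$ with the current matrix, which is initially $A_0$.

At the $j$th exact query $y$, choose a unit vector $a_j\perp Y_{j-1}$ such that $y\in Y_j:=\spn(a_1,\dots,a_j)$. Then choose a \emph{fresh} unit vector $u_j\in\R^d$. This means that $u_j$ is orthogonal to $u_0,\dots,u_{j-1}$, to the blocks of $a_1,\dots,a_j$, and to the blocks of all vectors submitted or returned so far. Set
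\[
e_j=\frac{(0,u_j,u_j)}{\sqrt2},\qquad e_j'=\frac{(0,u_j,-u_j)}{\sqrt2},\qquad E_j=\theta\sum_{i=1}^ja_ie_i^\top,\qquad A_j=(I+E_j)A_0,
\]
and answer $A_j^\top y$. The update $A_j-A_{j-1}=\theta a_je_j^\top A_0$ changes no earlier answer. Since $\|E_j\|\le\theta$, we have $\Range(A_j^\top)=\Range(A_0^\top)$, and the nonzero singular values of $A_j$ lie in $[3/4,5/2]$.

Let $Z_j=I-\theta e_ja_j^\top$. From $A_j^\top e_j=A_0^\top e_j$ we get $A_j^\top Z_j=A_{j-1}^\top$. So $\Null(A_j^\top)$ is spanned by $\phi_j$, where $\phi_0=(1,0,0)$ and $\phi_j=Z_j\phi_{j-1}$. These vectors satisfy
\[
\phi_j\in\phi_0+\spn(e_1,\dots,e_j),\qquad\langle b,\phi_j\rangle=1,\qquad(I+E_j)^\top\phi_j=\phi_0 .
\]
In particular $\|\phi_{j-1}\|\le\|\phi_j\|\le4/3$. Define
\[
x_j=A_j^\dagger b,\qquad y_j=(A_jA_j^\top)^\dagger b,\qquad
\Delta_j=\dist(\phi_j,Y_j)\cdot\dist(y_j,Y_j+\R\phi_j).
\]
Then $A_j^\top y_j=x_j$, $A_jx_j=b-\phi_j/\|\phi_j\|^2$ and $\Delta_0=1$.

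\emph{Step 2: We show that $\Delta_j\ge\theta\Delta_{j-1}/7$.} The plane $\spn(e_j,e_j')$ is invariant under $A_{j-1}A_{j-1}^\top$ and orthogonal to $b$. Hence it is orthogonal to $y_{j-1}$. It is also orthogonal to $\phi_{j-1}$ and to $Y_j$.

Let $\Gamma$ be the Gram matrix of the projections of $\phi_{j-1},y_{j-1}$ onto $Y_{j-1}^\perp$, so that $\det\Gamma=\Delta_{j-1}^2$. Let $g=(\langle a_j,\phi_{j-1}\rangle,\langle a_j,y_{j-1}\rangle)^\top$. The projections of the same two vectors onto $Y_j^\perp$ have the Gram matrix $\Gamma-gg^\top\succeq0$. Those of $Z_j\phi_{j-1},Z_jy_{j-1}$ have the Gram matrix $\Gamma-(1-\theta^2)gg^\top$. The function $t\mapsto\det(\Gamma-tgg^\top)$ is affine and nonnegative at $t=1$, so the last matrix has determinant at least $\theta^2\det\Gamma$. With $\Pi$ the orthogonal projector onto $(Y_j+\R\phi_j)^\perp$, this says
\begin{equation}\label{area}
\dist(\phi_j,Y_j)\,\|\Pi Z_jy_{j-1}\|\ge\theta\Delta_{j-1}.
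\end{equation}

It remains to compare $Z_jy_{j-1}$ with $y_j$. We have $e_j^\top A_0x_{j-1}=e_j^\top A_{j-1}x_{j-1}=0$, so $A_jx_{j-1}=A_{j-1}x_{j-1}$. Since $\phi_{j-1}-\phi_j$ is a multiple of $e_j$, there is a scalar $c$ with
\[
x_j-x_{j-1}=A_j^\dagger(b-A_jx_{j-1})=A_j^\dagger\phi_{j-1}/\|\phi_{j-1}\|^2=cA_j^\dagger e_j .
\]
Put $v=(A_jA_j^\top)^\dagger e_j$, so that $\|v\|\le2$. Then $A_j^\top$ annihilates $y_j-Z_jy_{j-1}-cv$, and therefore
\[
\Pi y_j=\Pi Z_jy_{j-1}+c\,\Pi v .
\]
The vector $\tilde e=(3e_j+5e_j')/8$ satisfies $A_jA_j^\top\tilde e=e_j'$. Hence
\[
\langle e_j',v\rangle=\langle\tilde e,A_jA_j^\dagger e_j\rangle
=\frac38\Big(1-\frac{\langle e_j,\phi_j\rangle^2}{\|\phi_j\|^2}\Big)\ge\frac38(1-\theta^2)\ge\frac13 .
\]
Since $\Pi e_j'=e_j'$ and $e_j'\perp Z_jy_{j-1}$, we obtain $\|\Pi y_j\|\ge|c|/3$. Consequently
\[
\|\Pi Z_jy_{j-1}\|\le\|\Pi y_j\|+2|c|\le7\|\Pi y_j\|.
\]
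Together with \eqref{area}, this proves the claim of Step 2.

\emph{Step 3: The final matrix.} Suppose that the method has returned $\hat x$. Let $d_1=\dist(\phi_J,Y_J)$ and $d_2=\dist(y_J,Y_J+\R\phi_J)$, so that $d_1d_2\ge(\theta/7)^J$.

If $d_1\ge d_2$, let $a_{J+1}$ be the normalized component of $\phi_J$ orthogonal to $Y_J$. Make one more update as in Step 1 and put $A=A_{J+1}$. The vector $f=A^\top e_{J+1}=A_0^\top e_{J+1}$ is orthogonal to $\hat x$ and has norm at most $2$. Moreover,
\[
\langle f,A^\dagger b\rangle=\theta d_1/\|\phi_{J+1}\|^2\ge\tfrac9{16}\theta d_1 .
\]

If $d_2>d_1$, let $a_{J+1}$ be the normalized component of $y_J$ orthogonal to $Y_J+\R\phi_J$. It lies in $\Range(A_J)$. Take a fresh $u_{J+1}$, and put $f=(0,0,u_{J+1})$ and
\[
A=A_J+\theta a_{J+1}f^\top=A_J(I+F),\qquad F=\theta A_J^\dagger a_{J+1}f^\top .
\]
No earlier answer changes, $f\perp\hat x$, and $x_J$ remains a least-squares solution. The null space of $A$ is spanned by $\psi=f-\theta A_J^\dagger a_{J+1}$ and the vectors $(0,0,u)$ with $u\perp u_{J+1}$. The latter are orthogonal to $\psi$ and to $x_J$. Since $\langle\psi,x_J\rangle=-\theta\langle a_{J+1},y_J\rangle=-\theta d_2$,
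\[
A^\dagger b=x_J+\theta d_2\psi/\|\psi\|^2,\qquad\langle f,A^\dagger b\rangle=\theta d_2/\|\psi\|^2\ge\tfrac9{10}\theta d_2 .
\]

In both cases,
\begin{equation}\label{err}
\|\hat x-A^\dagger b\|^2\ge\frac{\theta^2}{16}\max\{d_1,d_2\}^2\ge\frac{\theta^2}{16}\Big(\frac\theta7\Big)^J .
\end{equation}
Also $A=(I+E)A_0(I+F)$ with $\|E\|\le\theta$ and $\|F\|\le4\theta/3$, where $F=0$ in the first case. The nonzero eigenvalues of $AA^\top$ lie in $[9/16,9]$. In the second case this follows from $AA^\top=A_JA_J^\top+\theta^2a_{J+1}a_{J+1}^\top$. We take $\mu=9/16$.

\emph{Step 4: The distribution.} Let $p=1/(2K+2)$. Let $M^\top$ take the values
\[
A_0,\qquad(I+E/p)A_0(I+F),\qquad A_0\big(I+(1/p-1)F\big)
\]
with probabilities $1-2p$, $p$ and $p$. Then $\E M=A^\top$. The last two values differ from $A_0$ by at most $4\theta/p$ in norm. Hence for unit vectors $y$,
\[
\E\|(PM-A^\top)y\|^2\le\E\|(M-A_0^\top)y\|^2\le32\theta^2/p\le128K\theta^2\le\chi\mu .
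\]
So Assumption \ref{ass} holds.

With probability at least $(1-2p)^{JK}\ge\exp(-J)$, all samples equal $A_0^\top$. On this event the method follows the run constructed above. By \eqref{err},
\[
\E\|\hat x-A^\dagger b\|^2\ge\frac{\theta^2}{16}\Big(\frac\theta{20}\Big)^J .
\]
Since $\|b\|^2=2$ and $J$ is arbitrary, $q\ge\theta/20$. For $q<1/80$ this forces $\theta=\frac1{16}\sqrt{\chi/K}$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:opt}]
In the stated range, $\Phi(q)\ge\Psi(q)\ge16$. For the upper bounds, take $x^0=0$, so that $\|r^0-r^*\|\le\|b\|$, and run $J-1$ epochs. This uses at most $J$ exact products with $A^\top$. Theorem \ref{thm:main} gives $K_*(q)=O(\Phi(q))$ for every class. For the two restricted classes, use Theorem \ref{thm:special} if $q\le1/4$, and $\Phi(q)\le9\Psi(q)$ otherwise.

Lemma \ref{lem:one} gives $K_*(q)\ge\Psi(q)/20$ for all three classes. If $q\ge1/80$, then $\Phi(q)\le100\Psi(q)$, which settles the class of all systems. If $q<1/80$, Lemma \ref{lem:two} supplies the term $\chi(q^{-1}-1)^2$.

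Finally, every value of $M$ in both constructions has rank at most $\rank A$. It can therefore be written as $\|A\|_F^2\,T_1A^\top S_1$ with square matrices $T_1,S_1$. This is the product form of \cite{HX} with $T_2=I$ and $S_2=I$.
\end{proof}

\end{document}
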